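\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{The exact boundary of sure independence screening for covariate-dependent extreme value index estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extreme value index governs the decay of the tail of a response, and among many covariates only a few may affect it. Yoshida and Umezu proposed to screen these covariates by a kernel-weighted Pickands estimator with a large bandwidth $h$. For $p$ covariates, $k$ tail observations, $N$ evaluation points and scaled utilities of order $k^{-\eta}$, their selection theory requires $h^4\log(pN)=o(k^{1-2\eta})$. This paper shows that, with a correctly centered population utility, the same procedure succeeds when $h^2+\log p=o(k^{1-\eta})$. Fixed bandwidths and rank-transformed covariates are allowed, and no bias condition is needed under the von Mises condition. Neither term can be improved in order. For $h\to\infty$, we determine, with its exact constant, the smallest signal at which any method can retain all active covariates in a list of a given size. The procedure attains this minimax boundary if and only if $h^2=o(k^{1-\eta})$. An explicit data-driven threshold is also obtained.
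\end{abstract}

\section{Introduction}

The risk of rare events is largely determined by the extreme value index (EVI) of the variable of interest. Its sign distinguishes heavy, light and short tails, and the estimator of Pickands~\cite{pickands} applies in all three cases; see de Haan and Ferreira~\cite{dhf} for the general theory. When covariates are observed, the EVI becomes a function of them. This function was estimated by a parametric regression in Wang and Tsai~\cite{wt} and by kernel smoothing in Daouia et al.~\cite{dgg}.

Inference on the EVI uses only the $k$ or so largest of $n$ responses, so a large number $p$ of covariates is a serious obstacle. Sasaki et al.~\cite{stw} treated a sparse parametric tail index regression. Chen and Zhou~\cite{cz} studied a high-dimensional model in which covariates change the scale of the tail but not its index. Yang~\cite{yang} tested whether the index is constant, with local power at distance $k^{-1/2}$, for covariates of fixed dimension. None of these works concerns nonparametric screening.

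Sure independence screening (SIS), due to Fan and Lv~\cite{fl}, ranks covariates by marginal statistics. Nonparametric versions were given by Fan et al.~\cite{ffs} for the mean and by He et al.~\cite{hwh} for quantiles. Yoshida and Umezu~\cite{yu} introduced SIS for the EVI, and theirs is the only theory for this problem that we know of. Their utility compares a kernel-weighted Pickands estimator, with bandwidth $h\to\infty$, to the unweighted one at $N$ points. Suppose that the $s$ active covariates have scaled utilities of order at least $k^{-\eta}$, where $\eta<1/2$. Their sure screening theorem requires
\begin{equation}\label{old}
h^4\log(sN)=o(k^{1-2\eta}),
\end{equation}
and their exact selection theorem requires the same with $p$ in place of $s$. They give no lower bound, and they leave the choice of the threshold open.

In this paper, we find the sharp conditions for the same procedure. First, we replace (\ref{old}) by
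\begin{equation}\label{new}
h^2+\log s=o(k^{1-\eta}),
\end{equation}
again with $p$ in place of $s$ for exact selection. The costs of bandwidth and dimension are now added instead of multiplied, $N$ disappears, and every $\eta<1$ is admissible. The result covers fixed bandwidths and empirically transformed covariates, both of which are used in the numerical work of \cite{yu} but lie outside its theory. It also requires a correction to the centering of the population utility, without which the theorem in \cite{yu} can fail. Second, we prove that, for $h\to\infty$, the minimax boundary for retaining all active covariates in a list of size $m$ is
\begin{equation}\label{bdry}
\frac{\sigma}{\sqrt k}\left(\sqrt{2\log s}+\sqrt{2\log\frac{p}{m-s+1}}\right).
\end{equation}
Here $\sigma$ is explicit, and the boundary refers to the gap between the square roots of active and inactive utilities. The procedure succeeds above (\ref{bdry}), and no method, marginal or not, succeeds below it. Third, we show that the bandwidth condition in (\ref{new}) is necessary for the procedure.

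The form of (\ref{bdry}) for $m=s$ is known in the Gaussian sequence model (Butucea et al.~\cite{bnst}). Our lower bound extends to lists the fact that a Bayes selector keeps the largest likelihood ratios (Gao and Stoev~\cite{gs}, Butucea et al.~\cite{bmnt}). The main new step is a Bahadur-type expansion of the difference between the two Pickands estimators. Their leading fluctuations cancel. The remaining noise that grows with $h$ comes from spacings of the responses, which are shared by all covariates and hence need no union bound.

Section 2 describes the procedure and its population target. Section 3 states the main results, and Section 4 applies them to a conditional Pareto model. Section 5 discusses their scope. All theorems are proved in the Appendix.

\section{Sure independence screening for the extreme value index}

\subsection{Conditional extreme value index estimation}

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, whose law may depend on $n$. Each coordinate of $X=(X^{(1)},\ldots,X^{(p)})$ is uniform on $[0,1]$, and the dependence between coordinates is arbitrary. The law of $Y$ given $X=x$ belongs to the maximum domain of attraction with index $\gamma(x)\in\mathbb R$. The active set $\M$ consists of the coordinates on which $\gamma$ depends, and $s=|\M|$. Throughout, $k$ is an integer sequence with $k\to\infty$ and $k/n\to0$.

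To a survival function $S$ we attach the quantile function $U(t)=\sup\{y:S(y)\ge1/t\}$ and the Pickands functional
\[
\Pi(S)=\log_2\frac{U(n/k)-U(n/(2k))}{U(n/(2k))-U(n/(4k))}.
\]
Let $S_0(y)=P(Y\ge y)$, with quantile function $U_0$, and let $\hat S_0$ be its empirical version. Let $\hat F_j$ be the empirical distribution function of the $j$th covariate. We write $\tilde X_i^{(j)}$ for either $X_i^{(j)}$ or $\hat F_j(X_i^{(j)})$; all results hold for both choices. For a kernel $K$ and a bandwidth $h$, put
\[
\hat S_j(y\mid z)=\frac{\sum_{i=1}^nK((z-\tilde X_i^{(j)})/h)I(Y_i\ge y)}{\sum_{i=1}^nK((z-\tilde X_i^{(j)})/h)}.
\]
The unweighted and weighted Pickands estimators are $\hat\gamma_0=\Pi(\hat S_0)$ and $\hat\gamma_j(z)=\Pi(\hat S_j(\cdot\mid z))$.

\subsection{Screening procedure}

Fix points $z_1,\ldots,z_N\in(0,1)$, which may depend on $n$, and write $\|g\|_N^2=N^{-1}\sum_{i=1}^Ng(z_i)^2$. The utility and the selected set of \cite{yu} are
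\[
\hat d_j=\|\hat\gamma_j-\hat\gamma_0\|_N^2,\qquad \widehat\M=\{j:h^4\hat d_j>\lambda_n\}.
\]
We work with the root utility $\hat\delta_j=h^2\hat d_j^{1/2}$. The ranking itself is assessed by the minimum model size
\[
\hat m=\Big|\Big\{j:\hat d_j\ge\min_{i\in\M}\hat d_i\Big\}\Big|.
\]
If $\hat m\le m$, the $m$ highest ranked covariates contain $\M$. If $\hat m=p$, every threshold either loses an active covariate or discards nothing.

\subsection{Centering of the population utility}

Define
\[
S_{j,h}(y\mid z)=\frac{E[K((z-X^{(j)})/h)I(Y\ge y)]}{E[K((z-X^{(j)})/h)]},
\]
$\gamma_{j,k,h}(z)=\Pi(S_{j,h}(\cdot\mid z))$ and $\gamma_{0,k}=\Pi(S_0)$. Our population target is
\[
\delta_j=h^2\|\gamma_{j,k,h}-\gamma_{0,k}\|_N ,
\]
which is exactly zero when $X^{(j)}$ is independent of $Y$.

The utility in \cite{yu} is instead $d_{j,k,h}=\|\gamma_{j,k,h}-\gamma_0\|_N^2$, where $\gamma_0$ is the EVI of $Y$. Under the usual second-order condition with rate function $A_0$ (\cite[Section 2.3]{dhf}),
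\begin{equation}\label{center}
|h^2d_{j,k,h}^{1/2}-\delta_j|\le h^2|\gamma_{0,k}-\gamma_0|=O(h^2|A_0(n/k)|).
\end{equation}
Hence the two targets are interchangeable at the signal level $k^{-\eta}$ if $h^2A_0(n/k)=o(k^{-\eta/2})$. Only $h^2A_0(n/k)\to0$ is assumed in \cite{yu}, and the next example shows that this is insufficient.

\subsection{Toy example}

Let $X$ be uniform on $[0,1]^p$ and $P(Y\ge y\mid X=x)=y^{-1/\gamma(x)}$ for $y\ge1$. Take $\gamma(x)=1$ if $(x^{(1)}-1/2)(x^{(2)}-1/2)>0$, and $\gamma(x)=1/2$ otherwise. Then $\M=\{1,2\}$, but each single covariate is independent of $Y$. Here
\[
U_0(t)=\frac{t+\sqrt{t^2+8t}}4=\frac t2+1-\frac2t+O(t^{-2}),
\]
so $\gamma_0=1$, $A_0(t)=t^{-2}$ and $\gamma_{0,k}-1\sim-24(k/n)^2/\log2$.

Choose $k=\lfloor n/\log n\rfloor$, $h^2=\log n$ and a fixed $N$. Then $h^2A_0(n/k)\to0$ and $h^4d_{j,k,h}\asymp(\log n)^{-2}$, so the hypotheses of \cite[Theorem 3]{yu} hold for every $\eta\in(0,1/2)$ with $\lambda_n=k^{-\eta}$. However, $\delta_1=\delta_2=0$, and Theorem~\ref{T1} below gives $h^4\hat d_j=O_P(h^2/k)=o_P(\lambda_n)$. Both active covariates are thus lost with probability tending to one. The apparent signal is only the bias of the Pickands estimator. For this reason our conditions are stated for $\delta_j$.

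\section{Asymptotic properties}

The first two conditions concern the kernel and the marginal law of $Y$.

\begin{enumerate}
\item[(A1)] For some $u_0>0$, $K$ is positive and twice continuously differentiable on $[-u_0,u_0]$, with $K(0)=1$, $K'(0)=0$ and $K''(0)\ne0$. Moreover, $h\ge1$ and $\max(z_i,1-z_i)\le u_0h$ for all $i$.
\end{enumerate}
Let $\kappa$ be the ratio of the minimum to the maximum of $K$ on $[-u_0,u_0]$, and let $L=5/\kappa$.
\begin{enumerate}
\item[(A2)] $S_0$ is continuous. There are $\gamma_0\in\mathbb R$, $a_n>0$, $r_n\to0$ and twice continuously differentiable functions $Q_n$ such that, uniformly in $v\in[\kappa/2,L]$,
\[
\left|\frac{U_0(n/(kv))}{a_n}-Q_n(v)\right|\le r_n,\qquad Q_n'(v)\to-v^{-\gamma_0-1},\qquad Q_n''(v)=O(1).
\]
\end{enumerate}

When $h\to\infty$, (A1) is weaker than the kernel condition of \cite{yu}. It also admits $h=1$ for the Gaussian kernel, and for the Epanechnikov kernel if the $z_i$ stay away from $0$ and $1$.

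The second-order condition holds locally uniformly, and so implies (A2) with $r_n=O(|A_0(n/k)|)$ and $Q_n'(v)=-v^{-\gamma_0-1}$. No density is needed for this. The von Mises condition $tU_0''(t)/U_0'(t)\to\gamma_0-1$ implies (A2) with $a_n=(n/k)U_0'(n/k)$ and $r_n=0$. In that case the results below involve no bias condition, however slowly $\gamma_{0,k}$ converges. The example of Section 2.4 is of this kind.

The constant in our results is
\begin{equation}\label{sigma}
\sigma=\frac{\sigma_P|K''(0)|}{4}\max_{x,x'\in[0,1]}\|(\cdot-x)^2-(\cdot-x')^2\|_N,\qquad
\sigma_P=\frac{\gamma_0\sqrt{2^{2\gamma_0+1}+1}}{2(2^{\gamma_0}-1)\log2},
\end{equation}
defined by continuity at $\gamma_0=0$. Here $\sigma_P^2$ is the classical asymptotic variance of the Pickands estimator (Dekkers and de Haan~\cite{ddh}). The maximum in (\ref{sigma}) is at most $1$, and the pairs $(0,1/2)$ and $(1/2,1)$ show that it is at least $1/4$. Thus $\sigma$ is bounded away from zero and infinity.

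Our upper bounds all follow from the next theorem.

\begin{theorem}\label{T1}
Suppose that {\rm(A1)} and {\rm(A2)} hold.

{\rm(i)} There are $c,C>0$ such that, for large $n$, every $J\subseteq\{1,\ldots,p\}$ and every $t>0$ with $Ch^2r_n\le t\le c$,
\[
P\Big(\max_{j\in J}|\hat\delta_j-\delta_j|>t\Big)\le C|J|\exp(-ckt^2)+C\exp(-ckt^2/h^2).
\]

{\rm(ii)} Let $h\to\infty$, and let $t=t_n\to0$ satisfy $h^2=o(kt^2)$ and $h^2r_n=o(t)$. For each $\varepsilon\in(0,1)$ there are events $\Omega_n$, determined by $Y_1,\ldots,Y_n$, such that $P(\Omega_n)\to1$ and, for large $n$,
\[
\max_{1\le j\le p}P\big(\Omega_n\cap\{|\hat\delta_j-\delta_j|>t\}\big)\le\exp\left\{-(1-\varepsilon)\frac{kt^2}{2\sigma^2}\right\}.
\]
Both parts hold uniformly over $p$, the evaluation points and the joint laws with the given marginal law of $Y$.
\end{theorem}

We next introduce signal conditions, for a positive sequence $\Delta=\Delta_n\to0$.
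\begin{enumerate}
\item[(A3)] $\min_{j\in\M}\delta_j\ge\Delta$.
\item[(A4)] $\max_{j\notin\M}\delta_j\le\rho\Delta$ for a fixed $\rho\in[0,1)$.
\end{enumerate}
With $\Delta^2\asymp k^{-\eta}$, these are conditions (C4) and (C5) of \cite{yu} for the recentered utility.

\begin{theorem}\label{T2}
Suppose that {\rm(A1)}--{\rm(A3)} hold and $h^2r_n=o(\Delta)$. Let $\lambda_n\le(\rho^*\Delta)^2$ for a fixed $\rho^*\in(0,1)$. Then there are $c,C>0$ such that, for large $n$,
\[
P(\M\subseteq\widehat\M)\ge1-Cs\exp(-ck\Delta^2)-C\exp(-ck\Delta^2/h^2).
\]
If {\rm(A4)} also holds, $\rho<\rho^*$ and $\lambda_n=(\rho^*\Delta)^2$, then $P(\M=\widehat\M)$ obeys the same bound with $p$ in place of $s$.
\end{theorem}

Theorem~\ref{T2} gives sure screening when $h^2+\log s=o(k\Delta^2)$, which is (\ref{new}). For instance, if $\eta=1/3$, the exact selection theorem of \cite{yu} needs $h^4\log(pN)=o(k^{1/3})$. Here $h=o(k^{1/3})$ and $\log p=o(k^{2/3})$ are allowed simultaneously. By (\ref{center}), the improvement also holds for the original utility $d_{j,k,h}$ whenever $h^2A_0(n/k)=o(k^{-\eta/2})$.

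We now turn to the exact boundary. Fix the marginal law of $Y$. Let $\mathcal P_n$ be the class of all joint laws as in Section 2.1 that have this marginal, have $|\M|=s$, and satisfy (A3) and (A4). We call $Y$ generalized Pareto if $U_0(t)=(t^{\gamma_0}-1)/\gamma_0$, in which case $r_n=0$. For a list size $m$, put
\[
\Lambda_n=\sqrt{2\log s}+\sqrt{2\log\{p/(m-s+1)\}}.
\]

\begin{theorem}\label{T3}
Suppose that {\rm(A1)} and {\rm(A2)} hold, $h\to\infty$, $1\le s\le m\le p/2$ and $\Lambda_n\to\infty$.

{\rm(i)} If $h^2=o(k\Delta^2)$, $h^2r_n=o(\Delta)$ and
\[
\liminf_{n\to\infty}\frac{(1-\rho)\Delta\sqrt k}{\sigma\Lambda_n}>1,
\]
then $\inf_{P\in\mathcal P_n}P(\hat m\le m)\to1$.

{\rm(ii)} If $Y$ is generalized Pareto, with any $\gamma_0\in\mathbb R$, and
\[
\limsup_{n\to\infty}\frac{(1-\rho)\Delta\sqrt k}{\sigma\Lambda_n}<1,
\]
then every data-dependent set $\widetilde\M$ with $|\widetilde\M|\le m$ satisfies $\inf_{P\in\mathcal P_n}P(\M\subseteq\widetilde\M)\to0$.
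\end{theorem}

The methods in part (ii) may use all covariates jointly, and may know $s$, $\Delta$, $\rho$ and the marginal law of $Y$. The ranking by $\hat d_j$ uses none of this information. Taking $m=s$ shows that exact selection over $\mathcal P_n$ requires $\log p=O(k\Delta^2)$.

The next theorem shows that the bandwidth condition cannot be weakened, even when $p$ is fixed.

\begin{theorem}\label{T4}
Suppose that {\rm(A1)} holds, $Y$ is generalized Pareto, $1\le s<p$, $k\Delta^2\to\infty$ and $\liminf h^2/(k\Delta^2)>0$. Then there are laws in $\mathcal P_n$, with $\delta_j=0$ for all $j\notin\M$, under which $\liminf P(\hat m=p)>0$.
\end{theorem}

Consequently, for generalized Pareto $Y$ and signals above the boundary, the ranking succeeds uniformly over $\mathcal P_n$ if and only if $h^2=o(k\Delta^2)$. The failure is caused by covariates that change the frequency of extremes without changing the EVI, as in the model of Einmahl et al.~\cite{ehz}. Such a covariate moves each weighted quantile by about $k/h^2$ order statistics, and the spacings crossed add noise of order $h/\sqrt k$ to $\hat\delta_j$.

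Since $\sigma$ involves no unknown quantity other than $\gamma_0$, it also yields a threshold. Let $\hat\sigma$ be (\ref{sigma}) with $\hat\gamma_0$ in place of $\gamma_0$.

\begin{corollary}\label{C1}
Suppose that {\rm(A1)} and {\rm(A2)} hold and that $\delta_j=0$ for $j\notin\M$. Assume $h\to\infty$, $h^2=o(\log p)$, $\log p=o(k)$ and $h^2r_n=o(\sqrt{(\log p)/k})$. For a fixed $\varepsilon>0$, take
\[
\lambda_n=2(1+\varepsilon)^2\hat\sigma^2(\log p)/k.
\]
Then $P(\widehat\M\subseteq\M)\to1$. If also $\sqrt k\min_{j\in\M}\delta_j\ge(1+2\varepsilon)\sigma(\sqrt{2\log s}+\sqrt{2\log p})$, then $P(\widehat\M=\M)\to1$.
\end{corollary}

\section{Application to a conditional Pareto model}

We give a model in which the signal conditions can be verified from the EVI function itself. Let $X$ be uniform on $[0,1]^p$, $\gamma_0>0$ and $0<\theta=\theta_n\to0$. For an unknown $j^*$, let
\[
P(Y\ge y\mid X=x)=\frac{2Lk}{n}\,y^{-1/\gamma(x)}\quad(y\ge1),\qquad
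\gamma(x)=\frac{\gamma_0}{1+\theta(x^{(j^*)}-1/2)},
\]
with the remaining mass spread uniformly on $(0,1)$.

\begin{proposition}\label{P1}
Let $K(u)=(1-u^2)I(|u|\le1)$. Suppose that {\rm(A1)} holds and that $\|\cdot-1/2\|_N$ is bounded away from zero. Then {\rm(A2)} holds with $r_n=0$, $\delta_{j^*}\asymp\theta$, and $\delta_j=0$ for $j\ne j^*$. Hence $j^*$ is ranked first with probability tending to one if $h^2+\log p=o(k\theta^2)$.

Conversely, if $p/m\to\infty$ and $k\theta^2=o(\log(p/m))$, then every data-dependent set with $|\widetilde\M|\le m$ satisfies $\min_{j^*}P(j^*\in\widetilde\M)\to0$.
\end{proposition}

Thus the procedure detects EVI variation at the optimal rate $\sqrt{(\log p)/k}$, also with the fixed bandwidth $h=1$ suggested in \cite{yu}.

\section{Discussion}

We determined when the large-bandwidth Pickands screening of \cite{yu} succeeds. The restriction on the dimension is shared by all methods, whereas the restriction on the bandwidth comes from the spacings of the response. The latter agrees qualitatively with the loss of accuracy at very large $h$ reported in \cite[Section 4]{yu}.

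The results have three limitations. First, like those of \cite{yu}, they need a marginal signal: the example of Section 2.4 shows that an active covariate can be independent of $Y$. Second, $\sigma$ is the minimax constant for the class defined by (A3) and (A4). In our least favorable laws, the covariates of extreme observations concentrate near two points, and the limiting index $\gamma(x)$ is determined beyond the range of the data. A narrower model may admit a smaller constant, although Proposition~\ref{P1} shows that the rate is unchanged in an exact conditional Pareto model. Third, for fixed $h$ we obtain the rate but not the exact constant.

\subsection*{Appendix: Proofs of Theorems}

The letters $c$ and $C$ stand for positive constants whose values may change. They, and the constants in $O(\cdot)$, do not depend on $n$, $j$, $z$ or $h$. The variable $z$ ranges over the evaluation points, $\ell$ ranges over $\{1,2,4\}$, and $n$ is large.

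We use two classical inequalities. Bernstein's inequality states that, for independent centered variables with $|\Xi_i|\le M$ and $\sum_iE\Xi_i^2\le w$,
\[
P\Big(\sum_i\Xi_i>y\Big)\le\exp\{-y^2/(2w+2My/3)\}.
\]
The inequality of Kiefer and Wolfowitz~\cite{kw} states that the empirical distribution function $F_r$ of $r$ independent observations from any distribution function $F$ on $\mathbb R$ or $\mathbb R^2$ satisfies $P(\sup|F_r-F|>y)\le C\exp(-cry^2)$, with absolute constants.

\paragraph{Weights.}
Define $w_z$, $\phi_z$ and $\psi_z$ on $[0,1]$ by
\begin{gather*}
w_z(x)=\frac{K((z-x)/h)}{\int_0^1K((z-u)/h)\,du}=1+h^{-2}\phi_z(x),\\
\psi_z(x)=\frac{K''(0)}2\Big\{(z-x)^2-\int_0^1(z-u)^2du\Big\}.
\end{gather*}
Write $\|f\|_*=\sup|f|+\sup|f'|$. Both $\phi_z$ and $\psi_z$ integrate to zero, and $\phi_z'(x)=-hK'((z-x)/h)/\int_0^1K((z-u)/h)du$. Hence (A1) gives
\begin{equation}\label{ker}
\kappa\le w_z\le1/\kappa,\qquad\|\phi_z\|_*\le C,\qquad\sup_z\|\phi_z-\psi_z\|_*\to0\ \text{ if }h\to\infty.
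\end{equation}
For given $j$ and $z$, let $W_i=w_z(\tilde X_i^{(j)})/\{n^{-1}\sum_{i'}w_z(\tilde X_{i'}^{(j)})\}$ and $e_j=\sup_{u\in[0,1]}|\hat F_j(u)-u|$. We have $|\tilde X_i^{(j)}-X_i^{(j)}|\le e_j$, and integration by parts gives $|n^{-1}\sum_i\phi_z(X_i^{(j)})|\le Ce_j$. Therefore
\begin{equation}\label{W}
\kappa\le W_i\le1/\kappa,\qquad|W_i-1|\le Ch^{-2},\qquad|W_i-w_z(X_i^{(j)})|\le Ch^{-2}e_j.
\end{equation}

\paragraph{Quantiles.}
The variables $V_i=(n/k)S_0(Y_i)$ are uniform on $(0,n/k)$, and $Y_i=U_0(n/(kV_i))$ almost surely. Let $V_{(1)}<\cdots<V_{(n)}$ be their order statistics, and let $W_{[r]}$ be the weight attached to $V_{(r)}$. Put
\[
R_\ell=\min\Big\{r:\sum_{i\le r}W_{[i]}\ge\ell k\Big\},\qquad\hat v_\ell=V_{(R_\ell)},\qquad\hat v^0_\ell=V_{(\ell k)},\qquad v^0_\ell=\ell.
\]
By (\ref{W}),
\begin{equation}\label{R}
\ell k\le\sum_{i\le R_\ell}W_{[i]}<\ell k+1/\kappa,\qquad R_\ell\le\ell k/\kappa+1.
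\end{equation}
Consequently, for a constant $C_0$, we always have $|R_\ell-\ell k|\le q:=\lceil C_0k/h^2\rceil$ when $h^2\le k$.

Let $G(v)=(n/k)E[w_z(X^{(j)})I(V\le v)]$, and define $v_\ell$ by $G(v_\ell)=\ell$. The difference quotients of $G$ lie in $[\kappa,1/\kappa]$ and equal $1+O(h^{-2})$. In particular, $v_\ell=\ell+O(h^{-2})$.

The quantiles at $n/(\ell k)$ of $\hat S_j(\cdot\mid z)$, $\hat S_0$, $S_{j,h}(\cdot\mid z)$ and $S_0$ are the values of $u\mapsto U_0(n/(ku))$ at $\hat v_\ell$, $\hat v_\ell^0$, $v_\ell$ and $v^0_\ell$, respectively. On the convex set
\[
\mathcal V=\{(u_1,u_2,u_4):u_1\ge\kappa/2,\ u_2-u_1\ge\kappa/2,\ u_4-u_2\ge\kappa/2,\ u_4\le L\},
\]
define
\[
\Phi_n(u)=\log_2\frac{Q_n(u_1)-Q_n(u_2)}{Q_n(u_2)-Q_n(u_4)}.
\]
Define $\Phi$ in the same way from $(u^{-\gamma_0}-1)/\gamma_0$. By (A2), the first two derivatives of $\Phi_n$ are bounded on $\mathcal V$, and $\nabla\Phi_n\to\nabla\Phi$ uniformly. Each of the four Pickands functionals equals $\Phi_n$ at the corresponding triple, up to $O(r_n)$, when that triple lies in $\mathcal V$.

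Differentiation gives $-\nabla\Phi(v^0)=(\beta_1,\beta_2,\beta_4)$, where
\[
(\beta_1,\beta_2,\beta_4)=\frac{\gamma_0}{(2^{\gamma_0}-1)\log2}\left(2^{\gamma_0},\,-\frac{2^{\gamma_0}+1}2,\,\frac14\right).
\]
The step function $b(v)=\sum_\ell\beta_\ell I(v\le\ell)$, $v>0$, then satisfies
\begin{equation}\label{b}
\int b=0,\qquad\int b^2=\sigma_P^2,\qquad\int_0^2b=-2\beta_4\ne0.
\end{equation}

\paragraph{Empirical processes.}
Put
\[
Z_j(f,v)=\frac1k\sum_{i=1}^n\big\{f(X_i^{(j)})I(V_i\le v)-E[f(X^{(j)})I(V\le v)]\big\}.
\]
The process $\alpha(v)=Z_j(1,v)$ depends only on the responses. Write $\|\alpha\|=\sup_{v\le L}|\alpha(v)|$. For an interval $\mathcal I=[v',v'']\subseteq[0,L]$, let
\[
T_j(\mathcal I)=\sup_{u\in[0,1],\,v\in\mathcal I}\big|Z_j(I(\cdot\le u),v)-Z_j(I(\cdot\le u),v')\big|,\qquad T_j=T_j([0,L]).
\]
The identity $f(x)=f(1)-\int_0^1f'(u)I(x\le u)du$ shows that
\begin{equation}\label{Z}
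\sup_{v\le L}|Z_j(f,v)|\le\|f\|_*T_j,\qquad\sup_{v,\tilde v\in\mathcal I}|Z_j(f,v)-Z_j(f,\tilde v)|\le2\|f\|_*T_j(\mathcal I).
\end{equation}
In particular, $\|\alpha\|\le T_j$.

\begin{lemma}\label{L1}
If $\mathcal I$ has length $w$ and $0<t\le w$, then $P(T_j(\mathcal I)>t)\le C\exp(-ckt^2/w)$. Also, $P(e_j>t)\le C\exp(-cnt^2)$ for all $t>0$. The constants are absolute.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L1}]
The number $r$ of indices with $V_i\in\mathcal I$ is binomial with mean $kw$. Given these indices, the corresponding pairs $(X_i^{(j)},V_i)$ are independent with a common distribution function $F$, and
\[
kT_j(\mathcal I)\le|r-kw|+r\sup|F_r-F|.
\]
By Bernstein's inequality, the first term exceeds $kt/2$ with probability at most $2\exp(-ckt^2/w)$. Otherwise $r\le2kw$, and the Kiefer--Wolfowitz inequality gives a bound of the same form for the second term. It also gives the claim on $e_j$.
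\end{proof}

The next lemma controls the noise shared by all covariates. For $h^2\le k$, define
\[
B=\|\alpha\|+h^2\max_\ell\max_{r\ge1,\,|r-\ell k|\le q}|\alpha(V_{(r)})-\alpha(V_{(\ell k)})|.
\]

\begin{lemma}\label{L2}
If $h^2\le k$ and $0<t\le1$, then $P(B>t)\le C\exp(-ckt^2/h^2)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L2}]
The term $\|\alpha\|$ is covered by Lemma~\ref{L1}. For the other term, use the representation $kV_{(r)}=n\Gamma_r/\Gamma_{n+1}$, where $\Gamma_r=E_1+\cdots+E_r$ and the $E_i$ are independent standard exponential variables. Since $\alpha(V_{(r)})=r/k-V_{(r)}$,
\begin{equation}\label{renyi}
k\{\alpha(V_{(r)})-\alpha(V_{(\ell k)})\}=-\frac n{\Gamma_{n+1}}\{\Gamma_r-\Gamma_{\ell k}-(r-\ell k)\}+\Big(1-\frac n{\Gamma_{n+1}}\Big)(r-\ell k).
\end{equation}
Fix a small $c'>0$. We have $Ee^{y(E_1-1)}\le e^{2y^2}$ for $|y|\le1/2$. Doob's maximal inequality therefore shows that the braces on the right are at most $c'qt$ in absolute value for all $|r-\ell k|\le q$, except with probability $C\exp(-cqt^2)$. Likewise, $|1-n/\Gamma_{n+1}|\le c't$ except with probability $C\exp(-cnt^2)$. As $q\asymp k/h^2$, the lemma follows.
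\end{proof}

Define
\[
D_j(z)=h^2\{\hat\gamma_j(z)-\hat\gamma_0-\gamma_{j,k,h}(z)+\gamma_{0,k}\}.
\]
By the triangle inequality, $|\hat\delta_j-\delta_j|\le\|D_j\|_N$.

\begin{lemma}\label{L3}
Let $h^2\le k$. There is $c_0>0$ such that, on the event $T_j+e_j\le c_0$ and for all $z$,
\[
D_j(z)=\sum_\ell\beta_\ell^*\big[Z_j(\phi_z,\hat v_\ell)+h^2\{\alpha(\hat v_\ell)-\alpha(\hat v_\ell^0)\}\big]+O\Big(\|\alpha\|+\frac{T_j}{h^2}+e_j+\frac{h^2}k+h^2r_n\Big).
\]
The random coefficients $\beta_\ell^*$ satisfy
\[
|\beta^*_\ell-\beta_\ell|+|\hat v_\ell-\ell|\le C(h^{-2}+T_j+e_j)+o(1),
\]
where $o(1)$ is deterministic and does not depend on $j$ or $z$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L3}]
At least $k(L-c_0)$ of the $V_i$ lie in $[0,L]$. By (\ref{R}), $\hat v_\ell\le L$ and $\hat v^0_\ell\le L$ if $c_0\le1/2$. For every $v$,
\[
\frac1k\sum_{i=1}^nw_z(X_i^{(j)})I(V_i\le v)=G(v)+\alpha(v)+h^{-2}Z_j(\phi_z,v).
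\]
At $v=\hat v_\ell$, the left side is $\ell+O(k^{-1}+h^{-2}e_j)$ by (\ref{W}) and (\ref{R}). Since $\ell=G(v_\ell)$, the bounds on the difference quotients of $G$ give
\begin{equation}\label{vhat}
\hat v_\ell-v_\ell=-\{1+O(h^{-2})\}\{\alpha(\hat v_\ell)+h^{-2}Z_j(\phi_z,\hat v_\ell)\}+O(k^{-1}+h^{-2}e_j).
\end{equation}
Put $\xi=\hat v^0-v^0$ and $\zeta=\hat v-v-\xi$. We have exactly $\xi_\ell=-\alpha(\hat v^0_\ell)$, and hence
\begin{equation}\label{zeta}
h^2\zeta_\ell=-Z_j(\phi_z,\hat v_\ell)-h^2\{\alpha(\hat v_\ell)-\alpha(\hat v^0_\ell)\}+O(\|\alpha\|+h^{-2}T_j+e_j+h^2/k).
\end{equation}

The set $\mathcal V$ contains the sup-norm balls of radius $\kappa/4$ about $v$ and $v^0$. For small $c_0$, it therefore contains $\hat v$, $\hat v^0$ and $v+\xi$. Thus
\begin{align*}
h^{-2}D_j(z)={}&\{\Phi_n(v+\xi+\zeta)-\Phi_n(v+\xi)\}\\
&+\{\Phi_n(v+\xi)-\Phi_n(v)-\Phi_n(v^0+\xi)+\Phi_n(v^0)\}+O(r_n).
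\end{align*}
The second term is a mixed second difference. It is $O(|\xi|\,|v-v^0|)=O(h^{-2}\|\alpha\|)$, because the Hessian of $\Phi_n$ is bounded. The first term equals $\nabla\Phi_n(v^*)^\top\zeta$ for some $v^*$ between $v+\xi$ and $\hat v$. Set $\beta^*=-\nabla\Phi_n(v^*)$ and insert (\ref{zeta}) to obtain the expansion.

Finally, (\ref{vhat}) and $k^{-1}\le h^{-2}$ show that $\hat v$ and $v^*$ are within $C(h^{-2}+T_j+e_j)$ of $v^0$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) We may assume $h^2\le kt^2$, since otherwise the bound is trivial for large $C$. Recall that $|R_\ell-\ell k|\le q$ for every $j$ and $z$. On the event $T_j+e_j\le c_0$, Lemma~\ref{L3} and (\ref{Z}) therefore give
\[
\|D_j\|_N\le C_1(T_j+e_j+B+t^2+h^2r_n)
\]
for a constant $C_1$. In the stated range of $t$, each of the last two terms in the parentheses is at most $t/(5C_1)$, and $2t/(5C_1)\le c_0$. Apply Lemma~\ref{L1} at level $t/(5C_1)$ to $T_j$ and $e_j$ for each $j\in J$. Apply Lemma~\ref{L2} at the same level to $B$; this is needed only once, as $B$ does not depend on $j$. The claim follows.

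(ii) Fix a small $\varepsilon'>0$ and put $\Omega_n=\{B\le\varepsilon't\}$. Then $P(\Omega_n)\to1$ by Lemma~\ref{L2}. For constants $M$ and $w$, let
\[
\mathcal E_j=\Big\{T_j\le Mt,\ e_j\le\varepsilon't,\ \max_\ell T_j([\ell-w,\ell+w])\le\varepsilon't\Big\}.
\]
Since $t\to0$ and $n/k\to\infty$, Lemma~\ref{L1} allows us to fix $M$ large and $w$ small so that $P(\mathcal E_j^c)\le C\exp(-kt^2/\sigma^2)$.

On $\Omega_n\cap\mathcal E_j$, Lemma~\ref{L3} gives $|\hat v_\ell-\ell|\le w$ and $\beta_\ell^*=\beta_\ell+o(1)$. By (\ref{ker}) and (\ref{Z}), we obtain, uniformly in $z$,
\begin{equation}\label{lin}
|D_j(z)-H_j(z)|\le C\varepsilon't+o(t),\qquad H_j(z)=\sum_\ell\beta_\ell Z_j(\psi_z,\ell),
\end{equation}
where $C$ does not depend on $\varepsilon'$, $M$ or $w$.

The function $H_j$ is affine in $z$, so it lies in a space of dimension at most two, with the inner product $\langle\cdot,\cdot\rangle_N$ of $\|\cdot\|_N$. There is a set $\mathcal N$ of unit vectors in this space, with cardinality bounded in terms of $\varepsilon'$ alone, such that $\max_{g\in\mathcal N}\langle g,H\rangle_N\ge(1-\varepsilon')\|H\|_N$ for every $H$ in the space.

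Fix $g\in\mathcal N$. By (\ref{sigma}), the range of $x\mapsto\langle g,\psi_\cdot(x)\rangle_N$ has length at most $2\sigma/\sigma_P$. Let $c_g=O(1)$ be its midpoint, and put
\[
\Xi_i=b(V_i)\{\langle g,\psi_\cdot(X_i^{(j)})\rangle_N-c_g\}.
\]
Then
\[
\langle g,H_j\rangle_N=\frac1k\sum_{i=1}^n(\Xi_i-E\Xi_i)+c_g\sum_\ell\beta_\ell\alpha(\ell).
\]
The last term is $O(\varepsilon't)$ on $\Omega_n$. The $\Xi_i$ are bounded, and (\ref{b}) gives
\[
\sum_{i=1}^nE\Xi_i^2\le k\frac{\sigma^2}{\sigma_P^2}\int b^2=k\sigma^2.
\]
Bernstein's inequality and (\ref{lin}) now yield
\[
P(\Omega_n\cap\{\|D_j\|_N>t\})\le C\exp\Big(-\frac{kt^2}{\sigma^2}\Big)+|\mathcal N|\exp\Big\{-\frac{(1-C\varepsilon')^2kt^2}{2\sigma^2+Ct}\Big\}.
\]
Since $t\to0$ and $kt^2\to\infty$, a sufficiently small $\varepsilon'$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For the first claim, apply Theorem~\ref{T1}(i) with $J=\M$ and $t=(1-\rho^*)\Delta/2$. For the second, take $J=\{1,\ldots,p\}$ and $t=\min(1-\rho^*,\rho^*-\rho)\Delta/2$.
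\end{proof}

Both lower bounds use the following construction.

\begin{lemma}\label{L4}
Let $Y$ be generalized Pareto, $V=(n/k)S_0(Y)$ and $h\to\infty$. Let $\chi$ be a fixed step function on $(0,L]$ that is constant on $(0,1]$. For each $j$, let
\[
f_j(x\mid v)=f_j^*(x)+\theta_j\chi(v)g(x),\qquad0<v\le L.
\]
Here $f_j^*$ is a positive density on $[0,1]$, $\max_j\sup f_j^*=o(n/k)$, $|g|\le f_j^*$, $\int g=0$ and $\max_j|\theta_j|\to0$. For any nonempty $\M\subseteq\{1,\ldots,p\}$, there is a law as in Section 2.1 with active set $\M$ and the following properties.

{\rm(i)} The covariates are independent given $V=v$. The conditional density of $X^{(j)}$ is $f_j(\cdot\mid v)$ for $k^{-2}<v\le L$, and $\{n/k-\int_0^Lf_j(\cdot\mid u)du\}/(n/k-L)$ for $v>L$. The density of $X^{(j)}$ given $V\le k^{-2}$ is $f_j(\cdot\mid1)$.

{\rm(ii)} Uniformly in $j$ and $z$,
\[
h^2\{\gamma_{j,k,h}(z)-\gamma_{0,k}\}=\theta_j\Big\{\int\psi_zg\int b\chi+o(1)\Big\}.
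\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L4}]
The functions in (i) are positive densities for large $n$, and they make each $X^{(j)}$ uniform. It remains to specify the conditional densities for $v\le k^{-2}$.

For $j\notin\M$, use $f_j(\cdot\mid1)$. For $j\in\M$, let $\varsigma_j(x)$ be $1$ above the median of $f_j(\cdot\mid1)$ and $-1$ elsewhere, and use
\[
f_j(x\mid1)\{1+\varsigma_j(x)\vartheta(k^2v)\},\qquad
\vartheta(u)=\begin{cases}2u-1,&\gamma_0\ne0,\\ \operatorname{sgn}(2u-1),&\gamma_0=0.\end{cases}
\]
This is a density in $x$, and its average over $v\in(0,k^{-2})$ is $f_j(x\mid1)$, as required.

Let $\nu(x)$ be the number of $j\in\M$ with $\varsigma_j(x^{(j)})=1$. Given $X=x$, the density of $V$ is a positive constant on $(k^{-2},1)$. On $(0,k^{-2})$, it is a positive multiple of $\{1+\vartheta(k^2v)\}^{\nu(x)}\{1-\vartheta(k^2v)\}^{s-\nu(x)}$.

If $\gamma_0\ne0$, then $P(V\le v\mid X=x)$ is asymptotic to a positive multiple of $v^{1+\nu(x)}$ as $v\downarrow0$. Hence $\gamma(x)=\gamma_0/\{1+\nu(x)\}$. If $\gamma_0=0$ and $\nu(x)=0$, the conditional tail of $Y$ is exponential, so $\gamma(x)=0$. If $\gamma_0=0$ and $\nu(x)\ge1$, then $Y$ has a finite conditional endpoint at which its density has a finite positive limit, so $\gamma(x)=-1$. In all cases the active set is $\M$.

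For (ii), put $c_z=\int w_zf_j^*$. For $k^{-2}\le v\le L$,
\[
G(v)=c_zv+h^{-2}\theta_j\int\phi_zg\int_0^v\chi.
\]
Using (\ref{ker}) and $v_\ell=\ell+O(h^{-2})$, we get
\[
c_zv_\ell=\ell-h^{-2}\theta_j\Big\{\int\psi_zg\int_0^\ell\chi+o(1)\Big\}.
\]
For generalized Pareto $Y$, we have $\gamma_{0,k}=\Phi(v^0)$ and $\gamma_{j,k,h}(z)=\Phi(v)=\Phi(c_zv)$, since $\Phi$ is scale invariant. A Taylor expansion at $v^0$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) For a small $\varepsilon>0$, the numbers
\[
t_1=(1+\varepsilon)\sigma\sqrt{\frac{2\log s}k}+\varepsilon\Delta,\qquad
t_0=(1+\varepsilon)\sigma\sqrt{\frac2k\log\frac p{m-s+1}}+\varepsilon\Delta
\]
satisfy $t_0+t_1<(1-\rho)\Delta$, and both are of order $\Delta$. Apply Theorem~\ref{T1}(ii) to each, with $(1+\varepsilon)^{-2}$ in place of $1-\varepsilon$. Let $\Omega_n$ be the intersection of the two resulting events.

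By the union bound, the probability that $\Omega_n$ occurs and some active $j$ has $\hat\delta_j<\Delta-t_1$ is at most $\exp(-ck\Delta^2)$. By Markov's inequality, the same bound holds for the probability that $\Omega_n$ occurs and at least $m-s+1$ inactive $j$ have $\hat\delta_j>\rho\Delta+t_0$. On the rest of $\Omega_n$, we have $\hat m\le m$. Since $k\Delta^2\to\infty$, this proves (i).

(ii) \emph{The least favorable laws.} Choose $\varepsilon\in(0,1)$ such that $(1+\varepsilon)^2(1-\rho)\Delta\sqrt k\le\sigma\Lambda_n$ for large $n$, and put
\[
\mu=\max\big\{(1+\varepsilon)(1-\rho)\Delta\sqrt k/\sigma,\ \min(\Lambda_n,k)^{1/4}\big\}.
\]
Then $\mu\to\infty$, $\mu=o(\sqrt k)$ and $(1+\varepsilon)\mu\le\Lambda_n$.

Let $x_+$ and $x_-$ attain the maximum in (\ref{sigma}); they are at least $1/8$ apart. Let $\omega=\sqrt{k/n}$, and let $g_\pm$ be the uniform density on a subinterval of $[0,1]$ of length $\omega$ containing $x_\pm$. In Lemma~\ref{L4}, take $\chi=b$ and
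\[
f_j^*=f^*=\omega+(1-\omega)\frac{g_++g_-}2,\qquad g=(1-\omega)\frac{g_+-g_-}2.
\]
Then $\int g^2/f^*\to1$ and $\|\int\psi_\cdot\,g\|_N=\sigma/\sigma_P+o(1)$. By (\ref{b}), $\delta_j=\theta_j\sigma\sigma_P\{1+o(1)\}$ for $\theta_j\ge0$.

With $\varepsilon'=\varepsilon(1-\rho)/2$, give the inactive and active covariates the respective parameters
\[
\theta_-=\frac{(1-\varepsilon')\rho\Delta}{\sigma\sigma_P},\qquad\theta_+=\theta_-+\frac{\mu}{\sigma_P\sqrt k}.
\]
Since $\theta_+\sigma\sigma_P\ge(1+\varepsilon')\Delta$, the resulting law belongs to $\mathcal P_n$ for every $\M$ of size $s$. We draw $\M$ uniformly among these sets and bound the average probability of success.

\emph{Reduction to likelihood ratios.} The law of the responses does not depend on $\M$. With probability tending to one,
\[
\min_iV_i>k^{-2},\qquad\Big|\frac1k\sum_{i=1}^nb(V_i)^2-\sigma_P^2\Big|\le k^{-1/4}.
\]
We condition on an arbitrary sequence of response vectors with these properties. The $p$ covariate columns are then independent given $\M$, with law $P_+$ if active and $P_-$ if inactive.

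Let $\mathcal L_j$ be $\log(dP_+/dP_-)$ evaluated at column $j$. The posterior probability that a set $J$ contains $\M$ is proportional to
\[
\sum_{J'\subseteq J,\,|J'|=s}\ \prod_{j\in J'}e^{\mathcal L_j}.
\]
This is increasing in each $\mathcal L_j$, so an optimal list consists of $m$ indices with the largest $\mathcal L_j$. That list fails if at least $m-s+1$ inactive values exceed the smallest active value. We show that this has probability tending to one.

\emph{Tails of the likelihood ratios.} Because $\int b=0$, observations with $V_i>L$ have the same law under $P_+$ and $P_-$. Each remaining observation contributes a factor $1+y_i$ to the likelihood ratio, where
\[
y_i=\frac{(\theta_+-\theta_-)b(V_i)g(X_i^{(j)})}{f^*(X_i^{(j)})+\theta_-b(V_i)g(X_i^{(j)})}.
\]
We have $E_-y_i=0$, $|y_i|\le C\mu/\sqrt k\to0$ and $\sum_iE_-y_i^2\sim\mu^2$. A Taylor expansion gives, for every real $u$,
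\[
\mu^{-2}\log E_-e^{u\mathcal L_j}\to\frac{u(u-1)}2,\qquad
\mu^{-2}\log E_+e^{u\mathcal L_j}\to\frac{u(u+1)}2,
\]
where the second limit uses $E_+e^{u\mathcal L_j}=E_-e^{(u+1)\mathcal L_j}$. By the G\"artner--Ellis theorem (\cite[Theorem 2.3.6]{dz}), an everywhere finite and differentiable limit of this kind implies the large deviation principle with its Legendre transform as rate function. Thus, under $P_\pm$, $\mathcal L_j/\mu^2$ obeys this principle with speed $\mu^2$ and rate function $x\mapsto(x\mp1/2)^2/2$.

\emph{Counting.} Passing to subsequences, assume $\sqrt{2\log s}/\Lambda_n\to a\in[0,1]$. Choose $y\notin\{0,1\}$ with $(1+\varepsilon)a-\varepsilon<y<(1+\varepsilon)a$. Equivalently,
\[
y<(1+\varepsilon)a,\qquad1-y<(1+\varepsilon)(1-a).
\]
Put $\pi_+=P_+(\mathcal L_j/\mu^2<1/2-y)$ and $\pi_-=P_-(\mathcal L_j/\mu^2>1/2-y)$.

If $y<0$, then $\pi_+\to1$. If $y>0$, then $\pi_+\ge\exp\{-y^2\mu^2/2-o(\mu^2)\}$, and $\Lambda_n\ge(1+\varepsilon)\mu$ gives $s\pi_+\to\infty$. In either case, some active value is below $(1/2-y)\mu^2$ with probability tending to one.

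If $y>1$, then $\pi_-\to1$, while $m-s\le(p-s)/2$. If $y<1$, then $\pi_-\ge\exp\{-(1-y)^2\mu^2/2-o(\mu^2)\}$, which gives $(p-s)\pi_-/(m-s+1)\to\infty$. In either case, the binomial number of inactive values above $(1/2-y)\mu^2$ is at least $m-s+1$ with probability tending to one. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The assumptions imply $h\to\infty$. Let $g(x)=\operatorname{sgn}(K''(0))\{(x-1/2)^2-1/12\}$. Then $\int\psi_zg=a:=|K''(0)|/360$ for every $z$.

Apply Lemma~\ref{L4} to $s+1$ covariates, with $\M=\{1,\ldots,s\}$ and $\chi(v)=I(v\le2)$. For $j\le s$, take $f_j^*=1$ and $\theta_j=\theta:=\Delta/(a\beta_4)$. Then $\delta_j\sim2\Delta$ by (\ref{b}). For $j=s+1$, take $f_j^*=1+g$ and $\theta_j=0$, so that $\delta_j=0$. Let all further covariates equal $X^{(s+1)}$. This law belongs to $\mathcal P_n$, and $\hat m=p$ whenever $\hat\delta_1\le\hat\delta_{s+1}$.

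\emph{The active covariate.} Lemma~\ref{L1} gives $T_1+e_1=O_P(k^{-1/2})=o_P(\theta)$. By (\ref{W}) and (\ref{Z}), uniformly in $z$,
\begin{align*}
\sum_{i\le\ell k}(W_{[i]}-1)&=\frac k{h^2}\Big\{\theta\min(\hat v_\ell^0,2)\int\phi_zg+O_P(k^{-1/2})\Big\}\\
&=\frac{k\theta}{h^2}\{a\min(\ell,2)+o_P(1)\}.
\end{align*}
With probability tending to one, these sums are all positive and at most $Ck\Delta/h^2$. Since $W_i\ge\kappa$, we then have $\ell k-q_1\le R_\ell\le\ell k$ for all $z$ and $\ell$, where $q_1=\lfloor Ck\Delta/(\kappa h^2)\rfloor$.

If $h^2/k$ is bounded away from zero, then $q_1=0$ for large $n$. In that case $\hat\delta_1=0$ with probability tending to one, and the theorem follows. Passing to subsequences, we may therefore assume $h^2/k\to0$.

As $\Phi$ is Lipschitz on $\mathcal V$, with probability tending to one,
\[
\hat\delta_1\le Ch^2\sum_\ell\{V_{(\ell k)}-V_{(\ell k-q_1)}\}.
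\]
Each difference has mean at most $q_1/k$ and variance at most $q_1/k^2$. Hence $\hat\delta_1\le C\Delta+O_P(h\sqrt{\Delta/k})$. Since $\Delta\to0$ and $\Delta=O(h/\sqrt k)$, there is a constant $C_2$ such that
\begin{equation}\label{act}
P(\hat\delta_1\le C_2h/\sqrt k)\to1.
\end{equation}

\emph{The inactive covariate.} For $j=s+1$, the same calculation at $\hat v_\ell$ gives $\sum_{i\le R_\ell}(W_{[i]}-1)=kh^{-2}\{a\ell+o_P(1)\}$. By (\ref{R}) and $k/h^2\to\infty$,
\[
\ell k-R_\ell=kh^{-2}\{a\ell+o_P(1)\}
\]
uniformly in $z$. By Kolmogorov's maximal inequality, replacing $r=R_\ell$ by $r=\ell k-\lfloor a\ell k/h^2\rfloor$ changes the centered sum in (\ref{renyi}) by $o_P(\sqrt k/h)$, uniformly in $z$. In Lemma~\ref{L3}, the terms $Z_j$ and the remainder are $O_P(k^{-1/2}+h^2/k)=o_P(h/\sqrt k)$. Therefore, uniformly in $z$,
\[
\frac{\sqrt k}hD_j(z)=\frac h{\sqrt k}\sum_\ell\beta_\ell\sum_{i=\ell k-\lfloor a\ell k/h^2\rfloor+1}^{\ell k}(E_i-1)+o_P(1).
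\]
The three blocks of indices are disjoint and do not depend on $z$. The leading term thus converges in law to a centered normal variable with variance $a\sum_\ell\ell\beta_\ell^2>0$. Since $\delta_j=0$, we have $\hat\delta_j=\|D_j\|_N$. Hence $P(\hat\delta_{s+1}>C_2h/\sqrt k)$ has a positive limit, and (\ref{act}) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
We have $\hat v^0\to v^0$ in probability, so $\hat\gamma_0\to\gamma_0$ and $\hat\sigma/\sigma\to1$ in probability. Apply Theorem~\ref{T1}(ii), with a sufficiently small value of its $\varepsilon$, and a union bound. For inactive and active covariates use, respectively,
\[
t_0=\Big(1+\frac\varepsilon2\Big)\sigma\sqrt{\frac{2\log p}k},\qquad
t_1=(1+\varepsilon)\sigma\sqrt{\frac{2\log s}k}+\frac\varepsilon2\sigma\sqrt{\frac{2\log p}k}.
\]
With probability tending to one, every inactive $j$ has $\hat\delta_j\le t_0<\lambda_n^{1/2}$. Under the signal condition, with probability tending to one every active $j$ has $\hat\delta_j\ge(1+3\varepsilon/2)\sigma\sqrt{2(\log p)/k}>\lambda_n^{1/2}$.
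\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
For $j\ne j^*$, independence gives $\delta_j=0$. For $v\in[\kappa/2,L]$ and $\tau\in[0,h^{-2}]$, let $u=u(v,\theta,\tau)$ solve
\[
2L\int_0^1\{1+\tau\phi_z(x)\}e^{-u\{1+\theta(x-1/2)\}}dx=v.
\]
At $\theta=0$, we have $u=\log(2L/v)\ge\log2$ and $\partial_\theta u=-u\tau\nu_z$, where
\[
\nu_z=\int_0^1x\phi_z(x)dx=\frac{z-1/2}{6\int_0^1K((z-x)/h)dx}.
\]
By the implicit function theorem, the derivatives of $u$ up to order three are bounded for small $\theta$, uniformly in $z$ and $h$. The quantiles at $n/(kv)$ of $S_0$ and $S_{j^*,h}(\cdot\mid z)$ are $e^{\gamma_0u}$ with $\tau=0$ and $\tau=h^{-2}$, respectively. This proves (A2) with $a_n=\gamma_0(2L)^{\gamma_0}$ and $r_n=0$.

Let $\Psi(\theta,\tau)$ be the Pickands functional of the quantiles $e^{\gamma_0u}$. To first order in $\theta$, these are Pareto quantiles with index $\gamma_0(1-\theta\tau\nu_z)$. Hence $\Psi(0,\tau)=\gamma_0$ and $\partial_\theta\Psi(0,\tau)=-\gamma_0\tau\nu_z$. As $\partial_\theta^2\partial_\tau\Psi$ is bounded,
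\[
\Psi(\theta,\tau)-\Psi(\theta,0)=-\gamma_0\theta\tau\nu_z+O(\theta^2\tau).
\]
Taking $\tau=h^{-2}$ gives $\delta_{j^*}\asymp\theta$, and Theorem~\ref{T2} proves the ranking claim.

For the converse, the Kullback--Leibler divergence of the law of the sample from the law with $\theta=0$ is at most $Ck\theta^2$. Indeed, on average only $2Lk$ responses exceed $1$, and each contributes the divergence between exponential laws with rates $1+O(\theta)$ and $1$. Let $\bar\pi$ be the probability of $\{j^*\in\widetilde\M\}$ when $j^*$ is drawn uniformly. For $\theta=0$, this probability is at most $m/p$. The data processing inequality, as in Fano's lemma, gives $\bar\pi\log(p/m)\le Ck\theta^2+\log2$. Hence $\bar\pi\to0$.
\end{proof}

\end{document}
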